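# Restart-Free Gradient Sliding with Exact Leading Constants, and the Price of an Unknown Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f+h+\chi$, where $f$ is smooth, $h$ is accessed through stochastic subgradients, and $\chi$ is simple and strongly convex. Gradient sliding methods use an optimal number of calls to each of the two oracles, up to constant factors. We determine when these factors can be removed. If the target accuracy $\epsilon$ is known, one restart-free method attains the smallest possible leading constant for both oracles at once. If one run must serve every $\epsilon$, this is impossible. Keeping the gradient count within a factor $1+\delta$ of its minimum then multiplies the subgradient count by $\Theta(1/\delta)$. We prove both sides of this trade-off, and the lower bound covers randomized methods. In particular, our bounds improve the RF-SGS theorem of Wu, Xu and Zhang by a factor of order $\sqrt{L/\mu}$ in subgradient calls and by a factor tending to $4$ in gradient calls.

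## 1 Introduction

This paper concerns the problem
$$\min_{x\in X}\ \Psi(x):=f(x)+h(x)+\chi(x).\tag{1}$$
Here $X\subseteq\mathbb R^d$ is closed and convex, $f$ is convex and $L$-smooth, and $\chi$ is $\mu$-strongly convex with a tractable proximal mapping. The convex function $h$ has nonsmoothness constant $M$, and its stochastic subgradients have variance at most $\sigma^2$. We start from $x_0\in X$ with $\Psi(x_0)-\Psi^*\le\Delta_0$ and seek an *$\epsilon$-solution*, a random point of $X$ with expected gap at most $\epsilon$. Let $N_f$ and $N_h$ count the calls to the two oracles. Put
$$\kappa=\frac L\mu,\qquad s=\frac1{\sqrt{1+\kappa}},\qquad \rho=1-s,\qquad G^2=\frac{M^2}2+\sigma^2,$$
$$\mathcal N_f(\epsilon)=\frac{\log(\Delta_0/\epsilon)}{2\log(1/\rho)},\qquad \mathcal N_h(\epsilon)=\frac{\pi^2}{8}\,\frac{G^2}{\mu\epsilon}.$$

Lan [8] introduced gradient sliding, in which one gradient of $f$ serves many subgradient steps on $h$. His restarted method M-SGS has $N_f=O(\mathcal N_f)$ and $N_h=O(\mathcal N_h)$ for small $\epsilon$. Wu, Xu and Zhang [13, Theorem 2] removed the restarts. Their method RF-SGS has
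$$N_f=\Big\lceil\frac{2\log(A/\epsilon)}{\log(1+\kappa^{-1/2})}\Big\rceil,\qquad N_h=O\Big(\frac{\kappa A}\epsilon+N_f\Big),\qquad A\asymp\Delta_0+\frac{M^2+\sigma^2}{\sqrt{L\mu}}.$$
Other work extends sliding to smoothed terms [9, 13], unknown problem constants [14], and tunable geometries [6].

Leading constants have been studied for each oracle alone. The triple momentum method [11] contracts the distance to the solution at the rate $\rho$, and Drori and Taylor [5] proved this rate optimal. Upadhyaya et al. [10] obtained the same rate for composite problems, but for (1) their Prox-TMM needs the exact proximal mapping of $h+\chi$. For subgradient methods, the classical constant in the $1/(\mu\epsilon)$ bound is $2$ [7]. Zhu, Zhang and Xia [16] found the sharp constant $\pi^2/8$ for averages of projected subgradient iterates.

These results do not combine directly. A subgradient method applied to $f+h$ spends $\Theta(1/\epsilon)$ gradients of $f$. Prox-TMM runs at the limit of stability, where errors in the proximal step can accumulate. This leaves a question that concerns both oracles: *can one method be exactly optimal for the two of them, or does saving calls to one cost calls to the other?*

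### 1.1 Contributions

The answer depends on whether $\epsilon$ is known. Call a method *horizon-free* if a single run serves every $\epsilon$, as a run of RF-SGS does.

- **Known accuracy: no trade-off.** For each fixed $\delta>0$, Theorem 1 gives
$$N_f\le\mathcal N_f(\epsilon)+O_\delta(\sqrt\kappa),\qquad N_h\le(1+\delta)\mathcal N_h(\epsilon)+2\mathcal N_f(\epsilon)+O_\delta(\sqrt\kappa).$$
Neither leading term can be reduced, even if the other oracle is free (Proposition 1).
- **Unknown accuracy: a tight trade-off.** Theorem 2 gives a horizon-free method with $N_f\le(1+\delta+o(1))\mathcal N_f$ and $N_h=O(\mathcal N_h/\delta)$. Theorem 3 shows that every horizon-free method must pay the factor $1/\delta$. In particular, no horizon-free method has both $N_f\sim\mathcal N_f$ and $N_h=O(1/\epsilon)$.

The leading terms as $\epsilon\to0$ are as follows.

| Method | $N_f$ | $N_h$ |
|---|---|---|
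| RF-SGS [13] | about $4\mathcal N_f$ for large $\kappa$ | $O(\sqrt\kappa\,\mathcal N_h+\kappa\Delta_0/\epsilon)$ |
| M-SGS [8] | $O(\mathcal N_f)$ | $O(\mathcal N_h)$ |
| Theorem 1 (optimal) | $(1+o(1))\mathcal N_f$ | $(1+o(1))\mathcal N_h$ |
| Theorems 2 and 3 (horizon-free) | $(1+\delta)\mathcal N_f$ | $\Theta(\mathcal N_h/\delta)$ |

We do not claim the single-oracle constants $\rho$ and $\pi^2/8$ as new. The contributions are their simultaneous attainment and the trade-off. We work in the Euclidean norm and impose the inequalities on $f$ and $h$ on all of $\mathbb R^d$. Remark 1 relates this to the setting of [13].

### 1.2 Organization

Section 2 describes the method and proves the upper bounds. Section 3 proves the lower bounds. Section 4 concludes.

### 1.3 Notations

The minimizer of (1) is $x^*$, and $\chi=+\infty$ outside $X$. The letter $c$ denotes an absolute constant that may change from line to line. We often use the *three-point inequality*: if $u^+$ minimizes a $\Lambda$-strongly convex function $Q$, then $Q(u^+)+\frac\Lambda2\|u-u^+\|^2\le Q(u)$ for all $u$.

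## 2 A sliding algorithm with exact leading constants

The method maintains an average $x$ and a proximal center $v$. Neither is ever reinitialized.

**Algorithm 1.** Set $x=v=x_0$. For $k=1,2,\dots$:

1. Set $y=(1-\gamma_k)x+\gamma_kv$, $\ g=\nabla f(y)$ and $\hat v=v$.
2. In each inner step, with parameters $(C,p,\lambda)$, draw a stochastic subgradient $H$ of $h$ at $(1-C)x+Cv$. Then update
$$v\leftarrow\arg\min_u\Big\{\langle g+H,u\rangle+\tfrac1C\chi\big((1-C)x+Cu\big)+\tfrac{\beta_k}2\|u-\hat v\|^2+\tfrac p2\|u-v\|^2\Big\},\tag2$$
and afterwards $x\leftarrow(1-\lambda)x+\lambda v$.

The output is $x$. Each step (2) is one proximal mapping of $\chi$, and its anchor term comes from [8]. We use two parameter rules. The first saves gradients and the second saves subgradients.

**Rule A.** Set $\gamma_k=s/(1+s)$ and $\beta_k=\mu\rho/s$. Given $T=T_k\ge1$, take inner steps $t=0,\dots,T$ with $C=1$ and
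$$p_0=0,\qquad p_t=\frac{\mu(t-1)}{4s}\Big(1+\frac1{B_{t-1}}\Big),\qquad B_t=1-\frac{t(t+1)}{T(T+1)}.$$
Use $\lambda=0$ for $t<T$ and $\lambda=1-\rho^2$ for $t=T$.

**Rule B.** The inputs are $\delta\in(0,1/25]$, $\theta>0$ and $\alpha\in(0,1]$. Put $\eta=\delta s$. Starting from $\pi/2$, iterate $\phi\mapsto\max\{\phi-\theta,\ \phi/(1+\eta)\}$ until the value is at most $\alpha$. List the values as $\phi_0<\dots<\phi_T=\pi/2$, and put
$$C_t=\cos\phi_t,\qquad A_t=1-C_t,\qquad a_t=A_t-A_{t-1},\qquad m_t=\sin^2\phi_t.$$
The rule takes $T$ inner steps in total. Steps $t$ with the same value of $\lfloor\log_{1+\eta}(\phi_{t-1}/\phi_0)\rfloor$ form one outer iteration. If iteration $k$ consists of the steps $i<t\le j$, set $\gamma_k=1-A_i/A_j$ and $\beta_k=L\gamma_k$. In step $t$, use
$$C=C_{t-1},\quad \lambda=\frac{a_t}{A_t},\quad p=\frac{n_t}{a_t},\qquad n_t=\mu\Big(m_{t-1}-\frac{\delta a_t^2}{\theta^2}\Big)-\beta_k(A_j-A_{t-1}).$$

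### 2.1 Complexity analysis

**Assumption 1.** The functions $f,h:\mathbb R^d\to\mathbb R$ are convex, and $\nabla f$ is $L$-Lipschitz. For some $M>0$ and a selection $h'(y)\in\partial h(y)$,
$$h(x)\le h(y)+\langle h'(y),x-y\rangle+M\|x-y\|\qquad\text{for all }x,y.$$
The function $\chi$ is closed, finite on $X$ and $\mu$-strongly convex, with $L\ge\mu>0$.

**Assumption 2.** Given the past, the answer $H$ at a query $x$ has mean $h'(x)$, and $\mathbb E\|H-h'(x)\|^2\le\sigma^2$.

Both assumptions hold throughout. Note that $s^2\le1/2$ and $\rho>1/4$.

**Lemma 1.** *There is a vector $g^\circ$ with $\|h'(x)-g^\circ\|\le M/\sqrt2$ for all $x$.*

*Proof.* We have $h(z)+\langle h'(z),x-z\rangle\le h(y)+\langle h'(y),x-y\rangle+M\|x-y\|$. Sending $x$ to infinity along $h'(z)-h'(y)$ gives $\|h'(z)-h'(y)\|\le M$. By Jung's theorem, a subset of $\mathbb R^d$ of diameter at most $M$ lies in a ball of radius $M/\sqrt2$. ∎

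Moving $\langle g^\circ,\cdot\rangle$ from $h$ to $\chi$ does not change the iterates. We may also translate the space and divide $\Psi$ by $\mu$. The proofs in this section therefore assume
$$\mu=1,\qquad x^*=0,\qquad \|h'(\cdot)\|\le G,\qquad \mathbb E\|H\|^2\le G^2.\tag3$$
Then $Ls^2=1-s^2$. All iterates are square-integrable because proximal mappings are Lipschitz.

The next lemma says that the last inner iterate of Rule A satisfies the three-point inequality with the full modulus, up to a small remainder and a centered linear term. It takes the place of the multilevel proximal estimators of [2, 3]. The moving comparison point in its proof is due to Zamani and Glineur [15].

**Lemma 2.** *Assume (3). Consider one outer iteration of Rule A and condition on the earlier ones. Let $u_0,\dots,u_T$ be the values produced by (2), and let $u^\star$ minimize*
$$\Phi(u)=\langle g,u\rangle+h(u)+\chi(u)+\tfrac{\beta_k}2\|u-\hat v\|^2.$$
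*Then $\mathbb E\|u_T-u^\star\|^2\le64s^2G^2/T$. Moreover, there are random $\bar\xi$ and $R$ such that, on every sample path,*
$$\Phi(u_T)+\frac1{2s}\|u-u_T\|^2\le\Phi(u)+\langle\bar\xi,u\rangle+R\qquad\text{for all }u\in X,\tag4$$
*with $\mathbb E\bar\xi=0$, $\ \mathbb E\|\bar\xi\|^2\le6G^2/T$ and $\mathbb ER\le128sG^2/T$.*

*Proof.* The function $\Phi-h$ is strongly convex with modulus $\Lambda=1/s$. Let $H_t$ be the sample of step $t$. For $t\ge1$, put $\xi_t=H_t-h'(u_{t-1})$ and
$$R_t=(G+\|H_t\|)\|u_t-u_{t-1}\|-\tfrac{p_t}2\|u_t-u_{t-1}\|^2.$$
Since $h$ is convex and $G$-Lipschitz, the three-point inequality for (2) gives
$$\Phi(u_t)-\Phi(u)\le\tfrac{p_t}2\|u-u_{t-1}\|^2-\tfrac{p_t+\Lambda}2\|u-u_t\|^2+R_t+\langle\xi_t,u-u_{t-1}\rangle.\tag5$$
For $t\ge2$ we have $R_t\le(G+\|H_t\|)^2/(2p_t)$ and $p_t\ge\Lambda t/(8B_{t-1})$. For $t=1$, the choice $p_0=p_1=0$ gives $\|u_1-u_0\|\le s\|H_1-H_0\|$. In both cases
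$$\mathbb ER_t\le16sB_{t-1}G^2/t.\tag6$$

Put $b_t=B_{t-1}-B_t=\frac{2t}{T(T+1)}$ and $\omega_t=b_t/B_{t-1}$. Define $w_0=u^\star$ and $w_t=(1-\omega_t)w_{t-1}+\omega_tu_t$, so that $w_T=u_T$. Let $d_t=\|u_t-w_{t-1}\|^2/(2B_{t-1}^2)$. Then $\|u_t-w_t\|^2=2B_t^2d_t$. Convexity and (5) at $u=w_{t-1}$ yield
$$\mathbb E[\Phi(w_t)-\Phi(w_{t-1})]\le\mathbb E\big[\nu_td_{t-1}-(\nu_t+\Lambda b_tB_{t-1})d_t+\omega_tR_t\big],$$
where $\nu_t=b_tB_{t-1}p_t=\frac\Lambda2(1-B_{t-1}^2)$. We have $\nu_1=0$ and $\nu_{t+1}\le\nu_t+\Lambda b_tB_{t-1}$. Summing and using (6) gives
$$\mathbb E\Phi(u_T)-\Phi(u^\star)\le32sG^2/T.\tag7$$
The distance bound follows by strong convexity.

Next let $\pi_t=\frac\Lambda{\Lambda+p_t}\prod_{j=t+1}^T\frac{p_j}{\Lambda+p_j}$ for $1\le t\le T$. These weights sum to one, and $\pi_t(\Lambda+p_t)=\pi_{t+1}p_{t+1}$. Sum (5) with these weights and use $\Phi(u_t)\ge\Phi(u^\star)$. This gives (4) with
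$$\bar\xi=\sum_t\pi_t\xi_t,\qquad R=\Phi(u_T)-\Phi(u^\star)+\sum_t\pi_t\big(R_t-\langle\xi_t,u_{t-1}\rangle\big).$$
For $j\ge2$ we have $\Lambda/p_j\ge\frac{2B_{j-1}}{j-1}=\frac2{j-1}-b_j$, and hence $\frac{p_j}{\Lambda+p_j}\le\frac{j-1}{j+1}e^{b_j}$. Also $\frac\Lambda{\Lambda+p_t}\le\frac2{t+1}$. Therefore $\pi_t\le3b_t\le6/T$. The moment bounds follow from (6), (7) and the orthogonality of the $\xi_t$. ∎

With exact inner solves, Rule A is a form of Prox-TMM. We adapt the Lyapunov function of [10]. Its analysis compares each proximal point with the *next* one, which depends on the current noise, so we must control this correlation.

**Lemma 3.** *Let $(x_K,v_K)$ be the state after $K\ge0$ outer iterations of Rule A. Then*
$$\mathbb E\big[\Psi(x_K)-\Psi^*+\mu\|v_K-x^*\|^2\big]\le c\Big(\rho^{2K}\Delta_0+\frac{s^2G^2}\mu\sum_{k=1}^K\frac{\rho^{2(K-k)}}{T_k}\Big).$$

*Proof.* The case $K=0$ follows from strong convexity. Write
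$$\Psi-\Psi^*=\tilde f+r+\tfrac12\|\cdot\|^2,\qquad \tilde f(x)=f(x)-f(0)-\langle\nabla f(0),x\rangle.$$
Both $\tilde f$ and $r$ are convex and vanish at $0$. Both are nonnegative, since $0$ is optimal. Put
$$g_k=\nabla\tilde f(y_k),\qquad o_k=\rho v_{k-1}-sg_k,\qquad P_k=o_k-v_k,\qquad V_k=s^2G^2/T_k.$$

*Step 1: the nonsmooth part.* In iteration $k$, $s\Phi$ equals $sr+\frac12\|\cdot-o_k\|^2$ up to a constant. Its minimizer is $v_k^\star=\operatorname{prox}_{sr}(o_k)$, and (4) reads
$$sr(v_k)+\langle P_k,u-v_k\rangle\le sr(u)+s\langle\bar\xi_k,u\rangle+sR_k.\tag8$$
Let $r_k=s\,\mathbb Er(v_k)$ and $q_k=\mathbb E\langle P_k,v_k\rangle+128V_k$. Taking $u=0$ gives $0\le r_k\le q_k$.

For $k\ge2$ we have $(1+s)y_k=\rho^2x_{k-2}+(1-\rho^2+s)v_{k-1}$. Hence $v_k^\star=\mathcal P(v_{k-1})$ for a map $\mathcal P$ that depends only on $x_{k-2}$. Its Lipschitz constant is at most $\rho+3Ls^2\le4$. The point $\mathcal P(v_{k-1}^\star)$ is determined before iteration $k-1$ begins. By Lemma 2 and the Cauchy–Schwarz inequality,
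$$s\,\mathbb E\langle\bar\xi_{k-1},v_k\rangle=s\,\mathbb E\big\langle\bar\xi_{k-1},v_k-\mathcal P(v_{k-1}^\star)\big\rangle\le\sqrt{6V_{k-1}}\big(8\sqrt{V_k}+32\sqrt{V_{k-1}}\big).$$
Thus (8), at index $k-1$ and with $u=v_k$, gives
$$\mathbb E\langle P_{k-1},v_k-v_{k-1}\rangle\le r_k-r_{k-1}+c(V_{k-1}+V_k).\tag9$$

*Step 2: the smooth part.* Let $\psi_k=\tilde f(y_k)-\|g_k\|^2/(2L)\ge0$ and $w_k=y_k-g_k/L$. Smoothness and convexity give
$$\tilde f(z)\ge\tilde f(y_k)+\langle g_k,z-y_k\rangle+\|\nabla\tilde f(z)-g_k\|^2/(2L).$$
Use this at $z=y_{k-1}$ with weight $\rho^2$ and at $z=0$ with weight $1-\rho^2$. The result is
$$\psi_k-\rho^2\psi_{k-1}\le\langle g_k,w_k-\rho^2w_{k-1}\rangle.$$
The updates give $w_k=\frac{x_{k-1}}{1+s}+\frac{s}{1-s^2}o_k$. For $k\ge2$ it follows that
$$w_k-\rho^2w_{k-1}=\frac s{1-s^2}\big(o_k+\rho v_{k-1}-\rho^2P_{k-1}\big).$$
Since $sg_k=\rho v_{k-1}-o_k$, we obtain
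$$(1-s^2)(\psi_k-\rho^2\psi_{k-1})\le\rho^2\|v_{k-1}\|^2-\|v_k+P_k\|^2+\rho^2\big\langle P_{k-1},\,P_k+(v_k-v_{k-1})+sv_{k-1}\big\rangle.\tag{10}$$

*Step 3: contraction.* Let $U_k=\mathbb E[(1-s^2)\psi_k+\|v_k\|^2+\frac12\|P_k\|^2]$. Insert (9) and $2\langle P_{k-1},P_k\rangle\le\|P_{k-1}\|^2+\|P_k\|^2$ into (10). This yields
$$U_k+2q_k-r_k\le\rho^2(U_{k-1}+q_{k-1}-r_{k-1})+c(V_{k-1}+V_k).$$
Convexity gives $\frac12\mathbb Er(x_k)\le\frac{\rho^2}2\mathbb Er(x_{k-1})+r_k$. As $r_k\le q_k$, the quantity $\mathcal E_k=U_k+(q_k-r_k)+\frac12\mathbb Er(x_k)$ satisfies
$$\mathcal E_k\le\rho^2\mathcal E_{k-1}+c(V_{k-1}+V_k),\qquad k\ge2.$$
For the first iteration,
$$\mathcal E_1\le\psi_1+\tfrac12\mathbb E\|v_1\|^2+\tfrac12\|o_1\|^2+128V_1+\tfrac12r(x_0).$$
Here $y_1=x_0$, so $\psi_1\le\Delta_0$ and $\|g_1\|^2\le2L\Delta_0$. Consequently $\|v_1^\star\|\le\|o_1\|\le2\sqrt{2\Delta_0}$ and $\mathcal E_1\le c(\Delta_0+V_1)$. With $D=\Delta_0+\sum_{j\le K}\rho^{-2j}V_j$, we conclude that $\mathcal E_k\le c\rho^{2k}D$ for $1\le k\le K$.

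*Step 4: the output.* Minkowski's inequality applied to $x_k=\rho^2x_{k-1}+(1-\rho^2)v_k$ gives $\mathbb E\|x_k\|^2\le c\rho^{2k}D$, because $(1-\rho^2)\sum_{j\ge0}\rho^j\le2$. Smoothness gives $\tilde f(x_K)\le\psi_K+\frac L2\|x_K-w_K\|^2$, where
$$x_K-w_K=\Big(\rho^2-\frac1{1+s}\Big)x_{K-1}+(1-\rho^2)v_K-\frac s{1-s^2}o_K.$$
Each coefficient is at most $2s$ in absolute value, and $Ls^2\le1$. Hence $\mathbb E\tilde f(x_K)\le c\rho^{2K}D$. The terms $r(x_K)$ and $\|v_K\|^2$ are controlled by $\mathcal E_K$. ∎

Rule B discounts the error of its starting state and pays almost nothing for reusing gradients. Its subgradient query is the point at which the average would end if $v$ stopped moving. Such points also appear in [4].

**Lemma 4.** *Run Rule B from a state $(x^0,v^0)\in X\times X$, and let $\ell=\log(\pi/\alpha)$. It uses at most $3\ell/\eta$ gradients and $\pi/(2\theta)+2\ell/\eta$ subgradients. Its output $x^T$ lies in $X$ and satisfies*
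$$\mathbb E\Psi(x^T)-\Psi^*\le\frac{\alpha^2}2\big[\Psi(x^0)-\Psi^*+\mu\|v^0-x^*\|^2\big]+\frac{(1+\delta)^2}{1-3\delta}\cdot\frac{\pi\theta G^2}{4\mu}+\frac{3\ell\theta^2G^2}{2\delta\mu}.\tag{11}$$

*Proof.* *Step 1: the schedule.* The increments $\theta_t=\phi_t-\phi_{t-1}=\min\{\theta,\frac{\eta}{1+\eta}\phi_t\}$ are nondecreasing, and so are the $a_t$. Every step has $\theta_t=\theta$ or $\phi_t=(1+\eta)\phi_{t-1}$. Since $\phi_0>\alpha/2$, both counts follow. Concavity of the sine gives
$$a_t^2\le(1+\delta)^2\theta_t^2m_{t-1}.\tag{12}$$
Within an outer iteration $\phi_j\le(1+\eta)^2\phi_i$, so $A_j/A_i\le(1+\eta)^4\le1+5\eta$. Thus $\beta_k(A_j-A_i)\le25L\eta^2A_i\le\delta m_i$. Together with (12), this gives $n_t\ge(1-3\delta)m_{t-1}>0$.

*Step 2: one outer iteration.* Let $(x^t,v^t)$ be the state after step $t$. Put
$$w^t=A_tx^t,\qquad z^t=w^t+C_tv^t,\qquad D_t=\tfrac12\|v^t\|^2,\qquad \omega_t=a_t/C_{t-1}.$$
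Then $z^t=w^{t-1}+C_{t-1}v^t$ and $w^t=(1-\omega_t)w^{t-1}+\omega_tz^t$. Step $t$ draws $H_t$ at $z^{t-1}$, and (2) keeps $z^t$ in $X$. The point $x^t$ lies between $x^{t-1}$ and $z^t$, and $y$ lies between $x^i$ and $z^i$. So $x^t$, $w^t$ and $y$ belong to $X$.

Fix an outer iteration $i<t\le j$ and write $\beta=\beta_k$. The three-point inequality for (2) at $u=0$ gives
$$\begin{aligned}a_t\langle g+H_t,v^t\rangle&+\omega_t[\chi(z^t)-\chi(w^{t-1})]+\tfrac{a_t\beta}2\|v^t-v^i\|^2+\tfrac{n_t}2\|v^t-v^{t-1}\|^2\\&\le a_t\beta D_i+n_tD_{t-1}-(n_t+a_t\beta+a_tC_{t-1})D_t.\end{aligned}$$
Let $\varsigma_t=\langle h'(z^t),v^t\rangle$. Strong convexity of $\chi$ and convexity of $h$ give
$$\chi(w^t)-\chi(w^{t-1})\le\omega_t[\chi(z^t)-\chi(w^{t-1})]-a_tC_tD_t,$$
$$h(w^t)-h(w^{t-1})\le\omega_t[h(z^t)-h(w^{t-1})]\le a_t\varsigma_t.\tag{13}$$
Young's inequality and (3) give
$$\mathbb E\big[-a_t\langle H_t,v^t\rangle-\tfrac{n_t}2\|v^t-v^{t-1}\|^2\big]\le-a_t\mathbb E\varsigma_{t-1}+\frac{a_t^2G^2}{2n_t}.$$
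Finally, $A_j(x^j-y)=\sum_{i<t\le j}a_t(v^t-v^i)$. Smoothness at $y$, convexity of $f$ and Jensen's inequality give
$$A_jf(x^j)-A_if(x^i)-(A_j-A_i)f(0)\le\sum_{i<t\le j}a_t\big[\langle g,v^t\rangle+\tfrac\beta2\|v^t-v^i\|^2\big].$$
Put $W_t=A_tf(x^t)+C_tf(0)+(h+\chi)(w^t)$. Add these inequalities and use $a_t(C_{t-1}+C_t)=m_t-m_{t-1}$. We obtain
$$\mathbb E[W_j-W_i]\le\sum_{i<t\le j}\mathbb E\Big[Q_t+a_t(\varsigma_t-\varsigma_{t-1})+\frac{a_t^2G^2}{2n_t}\Big],\tag{14}$$
where $Q_t=a_t\beta D_i+n_tD_{t-1}-(n_t+a_t\beta+m_t-m_{t-1})D_t$.

*Step 3: summation.* Set $a_0=a_{T+1}=0$. Summation by parts, $|\varsigma_t|\le G\|v^t\|$ and Young's inequality give
$$\sum_{t=1}^Ta_t(\varsigma_t-\varsigma_{t-1})\le\frac\delta{\theta^2}\sum_{t=0}^T|a_{t+1}^2-a_t^2|D_t+\frac{\theta^2G^2}{2\delta}\sum_{t=0}^T\frac{|a_{t+1}-a_t|}{a_{t+1}+a_t}.\tag{15}$$
We have $a_T/a_1\le\theta_T/(\theta_1\sin\phi_0)\le(\pi/(2\phi_0))^2$. So the last sum is at most $2+\frac12\log(a_T/a_1)\le3\ell$.

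Let $\bar m_t=m_t-\delta a_t^2/\theta^2$. By the definition of $n_t$,
$$Q_t+\frac\delta{\theta^2}(a_t^2-a_{t-1}^2)D_{t-1}=a_t\beta D_i+[\bar m_{t-1}-\beta(A_j-A_{t-1})]D_{t-1}-[\bar m_t-\beta(A_j-A_t)]D_t.$$
Over one outer iteration this sums to $\bar m_iD_i-\bar m_jD_j$. The remaining distance term in (15) is $\delta a_T^2D_T/\theta^2\le\bar m_TD_T$. Summing (14) therefore gives
$$\mathbb EW_T\le W_0+m_0D_0+\sum_{t=1}^T\frac{a_t^2G^2}{2n_t}+\frac{3\ell\theta^2G^2}{2\delta}.$$
Now $W_T=\Psi(x^T)$ and $W_0\le A_0\Psi(x^0)+C_0\Psi^*$. Also $A_0\le\alpha^2/2$ and $m_0\le\alpha^2$. Inequality (11) follows from (12), the lower bound on $n_t$, and $\sum_t\theta_t^2\le\pi\theta/2$. ∎

**Theorem 1.** *For every $\epsilon\in(0,\Delta_0]$ and $\delta\in(0,1/2]$, Algorithm 1 with Rule A followed by Rule B, tuned as in the proof, finds an $\epsilon$-solution with*
$$N_f\le\bar N:=\frac{\log(\Delta_0/\epsilon)}{2\log(1/\rho)}+c\,\frac{\sqrt\kappa}\delta\log\frac1\delta,\qquad N_h\le(1+\delta)\frac{\pi^2G^2}{8\mu\epsilon}+2\bar N+\frac c{\delta^3}.$$
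*In particular, $\delta=\log^{-1/2}(\Delta_0/\epsilon)$ gives $N_f\le(1+o(1))\mathcal N_f(\epsilon)$ and $N_h\le(1+o(1))\mathcal N_h(\epsilon)$ as $\epsilon\to0$.*

*Proof.* First let $\delta\le1/25$. Run $K$ iterations of Rule A, where
$$K=\max\Big\{0,\Big\lfloor\frac{\log(\delta\Delta_0/\epsilon)}{2\log(1/\rho)}\Big\rfloor\Big\},\qquad T_k=\Big\lceil\frac{\delta sG^2}{\mu\epsilon}\rho^{K-k}\Big\rceil.$$
This uses $K\le\mathcal N_f(\epsilon)$ gradients and at most $2K+\delta G^2/(\mu\epsilon)$ subgradients. The bound in Lemma 3 is at most $c\epsilon/\delta$.

Continue from the same state with Rule B, taking $\alpha=\delta$ and $\theta=\min\{4\mu\epsilon/(\pi G^2),\ \delta^3\}$. In expectation, the three terms of (11) are at most $c\delta\epsilon$, $(1+c\delta)\epsilon$ and $c\delta\epsilon$. Rule B uses at most $3\ell/(\delta s)$ gradients and $\mathcal N_h(\epsilon)+2\delta^{-3}+2\ell/(\delta s)$ subgradients.

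The expected gap is thus at most $(1+c_1\delta)\epsilon$ for an absolute constant $c_1$. For the stated result, apply this construction with $\delta'=\delta/c_2$ and $\epsilon'=\epsilon/(1+c_1\delta')$, where $c_2$ is a large absolute constant. ∎

Rule A alone gives a horizon-free method.

**Theorem 2.** *Let $\delta\in(0,1]$ and $\tau>0$. Run Rule A indefinitely with $T_k=\lceil\tau s\rho^{-2k/(1+\delta)}\rceil$, and put $A=\Delta_0+G^2/(\delta\tau\mu)$. For every $\epsilon\in(0,\Delta_0]$, the run reaches an $\epsilon$-solution with*
$$N_f\le(1+\delta)\frac{\log(A/\epsilon)}{2\log(1/\rho)}+c\sqrt\kappa,\qquad N_h\le2N_f+\frac c\epsilon\Big(\tau\Delta_0+\frac{G^2}{\delta\mu}\Big).$$
*The choice $\tau=G^2/(\mu\Delta_0)$ gives $N_h\le2N_f+c\,\mathcal N_h(\epsilon)/\delta$. The choice $\tau=1$ requires knowledge of $L$ and $\mu$ only.*

*Proof.* Let $\varrho=\rho^{2/(1+\delta)}$. Then $\rho^2\le\varrho\le\rho$ and $\rho^2/\varrho\le\rho^\delta\le1-\delta s$. By Lemma 3, the expected gap after $K$ iterations is at most $c\varrho^KA$. Take the least $K$ for which this is at most $\epsilon$. Then $\varrho^{-K}\le cA/\epsilon$, and
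$$\sum_{k\le K}(T_k+1)\le2K+\frac{\tau s\varrho^{-K}}{1-\varrho}\le2K+\tau\varrho^{-K}.\qquad∎$$

**Remark 1.** The setting of [13] differs from ours in two ways.

(a) There the inequalities on $f$ and $h$ are required only on $X$. Lemma 4 uses $f$ only on $X$. In (13) one may instead use the upper bound $a_t[\langle h'(z^{t-1}),v^t\rangle+M\|v^t-v^{t-1}\|]$, which needs neither Lemma 1 nor summation by parts. Then (11) holds with $G=M+\sigma$ and without its last term. Rule B alone, with $\alpha^2=\delta\epsilon/\Delta_0$, therefore uses $N=O(\sqrt\kappa\,\delta^{-1}\log\frac{\Delta_0}{\delta\epsilon})$ gradients and
$$(1+c\delta)\frac{\pi^2(M+\sigma)^2}{8\mu\epsilon}+O(N)$$
subgradients. We do not claim exact constants under this weaker hypothesis.

(b) There the norm is arbitrary, and a Bregman distance satisfies $\frac\nu2\|x-z\|^2\le V(x,z)\le\frac12\|x-z\|^2$. Suppose $X$ has interior points. The Hessian of the generating function at a point of twice differentiability defines a Euclidean norm with $\nu\|\cdot\|^2\le|\cdot|^2\le\|\cdot\|^2$. With proximal steps taken in this norm, our bounds hold with $L/\nu$ and $G^2/\nu$ in place of $L$ and $G^2$.

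## 3 Lower bounds and the price of an unknown accuracy

Fix $L,\mu,M,\sigma$ and $\Delta_0$, and normalize $\mu=1$ in the proofs. A *method* may be randomized and knows these constants, $X$, $\chi$ and $x_0$. It queries points of $X$ in any adaptive order, and a call to $f$ returns both value and gradient. Its guarantees must hold in every dimension, and its call budgets are hard limits.

A *horizon-free* method does not receive $\epsilon$. For every $\epsilon$, its run reports an $\epsilon$-solution at a stopping time by which at most $N_f(\epsilon)$ and $N_h(\epsilon)$ calls have been made. These times are nondecreasing as $\epsilon$ decreases.

### 3.1 Chains and locks

We take $x_0=0$ and $\chi=\frac12\|\cdot\|^2$. The set $X$ is a ball about $0$, large enough to contain the comparison points below. Given orthonormal directions $e_0,\dots,e_n$ and numbers $a_i\ge m_i\ge0$, define the slopes
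$$g_i=a_ie_i+\sum_{l<i}m_le_l.$$

A **nonsmooth chain** is $h(x)=\max_i\langle g_i,x\rangle$, where $\|g_i\|^2\le M^2/2$. The slopes have nonnegative inner products, so their diameter is at most $M$ and Assumption 1 holds. Let $i$ be the least maximizing index and let $p=M^2/(2G^2)$. The oracle returns $g_i/p$ with probability $p$, which we call a *success*, and returns $0$ otherwise. Its variance is at most $\sigma^2$. Oracles of this kind are used in [1].

A **smooth chain** is the Moreau envelope
$$F(x)=\min_w\Big\{\max_i\big(\langle g_i,w\rangle-b_i\big)+\tfrac L2\|x-w\|^2\Big\},\qquad b_i=\frac1L\sum_{l<i}a_l(a_l-m_l).$$
It is convex and $L$-smooth. We have $\nabla F(x)=g$ exactly when $g$ is a convex combination of the slopes of the pieces that are maximal at $w=x-g/L$. Following Drori and Taylor [5], we use geometric coefficients. The chain of *size* $\zeta$ has
$$m_i=\zeta\sqrt{1-\rho^2}\,\rho^i,\quad a_i=m_i/s\quad(i<n),\qquad a_n=m_n=\zeta\rho^n.$$
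Write $\mathbf m=g_n$. Then $\sum_{l\ge i}m_l^2=\zeta^2\rho^{2i}$ and $b_i=\zeta^2(1-\rho^{2i})/(1+s)$.

To couple the two oracles, we **lock** a smooth chain with a unit vector $u$, its *key*, orthogonal to its directions. This means adding $\zeta u$ to every slope and appending the zero function as a further piece. Up to sign, each key will be a direction of the nonsmooth chain.

**Lemma 5.** *An unlocked chain has $\nabla F(-\mathbf m)=\mathbf m$. A locked chain has $F\ge0=F(0)$ and $\nabla F(5\zeta u-\mathbf m)=\mathbf m+\zeta u$.*

*Proof.* For $i<n$ we have $\langle g_i-\mathbf m,\mathbf m\rangle=\zeta^2\rho^{2i+1}$. In the unlocked case $w=-\mathbf m/(1-s^2)$, and
$$\langle g_i-\mathbf m,w\rangle=-\frac{\zeta^2\rho^{2i}}{1+s}\le b_i-b_n.$$
So piece $n$ is maximal. Locking does not change these differences. At $w=(5-1/L)\zeta u-(1+1/L)\mathbf m$, piece $n$ has the value $(4-2/L)\zeta^2-b_n>0$, so it also exceeds the zero piece. The claim $F\ge0=F(0)$ holds because of the zero piece and $b_i\ge0$. ∎

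We say that direction $e_i$ of the nonsmooth chain is *released* by the $(i+1)$-st success. Direction $e_i$ of a smooth chain is released by the $(i+1)$-st gradient call made after the release of its key. For an unlocked chain, all gradient calls count. The next lemma is the random rotation argument of [12].

**Lemma 6.** *Let $h$ be zero or a nonsmooth chain. Let $f$ be a sum of smooth chains with distinct keys, and let all chain directions be orthonormal. Consider a method with a bounded number of calls and reports, and let $\tau>0$. In large enough dimension, with uniformly random directions, there is a perturbation $\Psi_\tau$ that satisfies Assumptions 1 and 2 and $|\Psi_\tau-\Psi|\le\tau$ on $X$, with the following property. With probability at least $1-\tau$, every point $\hat x$ reported on $\Psi_\tau$ has $|\langle e,\hat x\rangle|\le\tau$ for all directions $e$ not yet released.*

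*Proof.* The smooth chains depend on orthogonal subspaces, so $f$ is $L$-smooth. Lower piece $i$ of every chain by $(i+1)\tau'$, leaving the zero pieces unchanged. For small $\tau'$ this changes $\Psi$ by at most $\tau$.

Suppose that in some chain exactly $e_0,\dots,e_{j-1}$ are released, and that $x$ is nearly orthogonal to all unreleased directions. In the nonsmooth chain, each piece $i>j$ is then strictly below piece $j$.

In a smooth chain, delete the pieces $i>j$. Let $g$ be the resulting gradient at $x$, and let $w=x-g/L$. We have $0\le\langle g,e_j\rangle\le a_j$, and $g\perp e_l$ for $l>j$. At $w$, piece $i>j$ minus piece $j$ is therefore at most
$$\langle g_i-g_j,x\rangle+a_j(a_j-m_j)/L-(b_i-b_j)-\tau'<0.$$
So the deletion changes neither value nor gradient. If the key is also unreleased, the zero piece is strictly maximal at $x$, and the chain contributes zero.

Now run the method against these truncated oracles. Each answer depends only on directions released by the end of that call. Given the past, every unreleased direction is uniform on the unit sphere of the orthogonal complement of the released ones. Since $X$ is bounded, its inner product with the next query or report has second moment $O(1/d)$. By a union bound, all these inner products are as small as required with probability tending to one. On that event the true and truncated runs coincide. ∎

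### 3.2 Complexity analysis

The hard instance has one locked chain for each scale of accuracy. The key for a scale is found only after the method has reported its solution for that scale. Gradient calls made before that moment do nothing for the new chain, and these delays accumulate.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Suppose that, for some $\delta\ge0$ and $\Gamma>0$, a horizon-free method satisfies*
$$N_f(\epsilon)\le(1+\delta+o(1))\,\mathcal N_f(\epsilon),\qquad N_h(\epsilon)\le\Gamma\,\frac{G^2}{\mu\epsilon}$$
*for all small $\epsilon$. Then $\Gamma\delta\ge c_0$.*

*Proof.* *Step 1: the instance.* Fix a large integer $n_0\ge8$, and put
$$a=\frac M2,\qquad n_j=2^jn_0,\qquad \epsilon_j=\frac{\Gamma M^2}{n_j},\qquad \zeta_j=\frac a{36\sqrt{n_j}}.$$
Then $\zeta_j^2=\epsilon_j/(5184\,\Gamma)$. Let $J\ge1$ and $n=n_J$. Let $h$ be the nonsmooth chain with
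$$m_{n_j}=6\zeta_j\quad(0\le j\le J),\qquad m_i=\frac a{4(i+n_0)}\quad\text{for all other }i,$$
and with $a_i=a$ for $i<n$ and $a_n=m_n$. Summing the two kinds of coefficients separately gives
$$\sum_{l\ge i}m_l^2\le\frac{a^2}{8(i+n_0)}+\frac{a^2}{9(i+n_0)}\le\frac{a^2}{4(i+n_0)}.\tag{16}$$
In particular, $\|g_i\|^2\le M^2/2$. Let $f=\sum_{j=0}^JF_j$. Here $F_j$ is a smooth chain of size $\zeta_j$ on more than $N_f(\epsilon_J)$ new directions, locked with the key $u_j=-e_{n_j}$. Denote its vector $\mathbf m$ by $\mathbf m^j$.

Put $y_{n_j}=5\zeta_j$, and $y_i=m_i$ for all other $i$. We claim that
$$x^*=-\sum_iy_ie_i-\sum_j\mathbf m^j.$$
Since $\frac a{4(i+n_0)}\le y_i\le m_i$, (16) gives $ay_i\ge\sum_{l\ge i}m_ly_l$. This says that piece $n$ of $h$ is maximal at $x^*$, so $g_n\in\partial h(x^*)$. By Lemma 5, $\nabla f(x^*)=\sum_j(\mathbf m^j-\zeta_je_{n_j})$. Hence $\nabla f(x^*)+g_n+x^*=0$, which proves the claim.

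Moreover, $\Psi(0)=0$ and $\Psi^*\ge-\frac12\|g_n\|^2\ge-a^2/(8n_0)$. For large $n_0$ the initial gap is thus below $\Delta_0/2$, whatever $J$ is.

*Step 2: the error at each scale.* Run the method on $\Psi_\tau$ from Lemma 6 until it reports for $\epsilon_J$. Let $\hat x_j$ be its report for $\epsilon_j$, and let $k_j$ be the number of gradient calls made by then.

The number of successes in $N_h(\epsilon_j)$ trials has mean and variance at most $n_j/2$. By Chebyshev's inequality, it exceeds $n_j$ with probability at most $2/n_j$. These probabilities sum to at most $1/2$. Let $\mathcal G$ be the event that none of these excesses occurs and that the conclusion of Lemma 6 holds. For small $\tau$, $\mathbb P(\mathcal G)\ge1/3$.

On $\mathcal G$, the key $u_i$ is unreleased when $\hat x_i$ is reported. So at most $k_j-k_i$ directions of $F_i$ are released when $\hat x_j$ is reported, for $j\ge i$. The components of $x^*$ along unreleased directions then have squared norm at least
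$$Z_j=\sum_{i\le j}\zeta_i^2\rho^{2(k_j-k_i)}.$$
For small $\tau$, strong convexity gives $\Psi_\tau(\hat x_j)-\Psi_\tau^*\ge\frac12Z_j-\epsilon_J$ on $\mathcal G$. The gap is nonnegative and has mean at most $\epsilon_j$. Hence $\mathbb E[Z_j\mid\mathcal G]\le8\epsilon_j$.

*Step 3: accumulation.* Put $Y_j=\epsilon_j\rho^{-2k_j}$ and $S_j=\sum_{i\le j}Y_i$. The last bound reads $\mathbb E[S_j/Y_j\mid\mathcal G]\le c_1\Gamma$, with $c_1=8\cdot5184$. Jensen's inequality gives $\mathbb E[Y_j/S_j\mid\mathcal G]\ge1/(c_1\Gamma)$. Since $\log S_j-\log S_{j-1}\ge Y_j/S_j$ and $S_0\ge\epsilon_0$,
$$\mathbb E[\log S_J\mid\mathcal G]\ge\log\epsilon_0+\frac J{c_1\Gamma}.$$
On the other hand, the gradient budget gives $Y_j\le\epsilon_j(\Delta_0/\epsilon_j)^{1+\delta+o(1)}$ on every sample path. Thus $\log S_J\le(\delta\log2+o(1))J$. Letting $J\to\infty$ with $n_0$ fixed proves $\Gamma\delta\ge1/c_1$. ∎

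It remains to check that $\mathcal N_f$ and $\mathcal N_h$ are the right benchmarks when $\epsilon$ is known. These are single-oracle statements, and their constants are those of [5] and [16]. We include proofs because we need them for the present function class and for all randomized methods.

**Proposition 1.** *A method that is given $\epsilon$ and finds an $\epsilon$-solution of every instance satisfies*
$$N_f(\epsilon)\ge\frac{\log(\Delta_0/(5\epsilon))}{2\log(1/\rho)},\qquad \liminf_{\epsilon\to0}\frac{N_h(\epsilon)}{\mathcal N_h(\epsilon)}\ge1.$$

*Proof.* For the first bound, take $h=0$. Let $f$ be an unlocked chain with $n=N_f(\epsilon)$ and $\zeta^2=2\Delta_0/5$. By Lemma 5, $x^*=-\mathbf m$. Also $\Psi(0)\le0$ and $\Psi^*=-\frac12(1+1/L)\zeta^2-b_n\ge-2\zeta^2$, so the initial gap is below $\Delta_0$. The direction $e_n$ is never released. Lemma 6 with $\tau\to0$ gives $\epsilon\ge\frac12\zeta^2\rho^{2n}$, as claimed.

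For the second bound, suppose that $N_h(\epsilon)\le(1-\delta)\mathcal N_h(\epsilon)$ along a sequence $\epsilon\to0$, where $\delta\in(0,1)$. Take $f=0$ and
$$n=\Big\lfloor\Big(1-\frac\delta2\Big)\frac{\pi^2M^2}{16\epsilon}\Big\rfloor,\qquad \theta=\frac{\pi/2-\delta/4}n,\qquad \phi_i=\frac\delta4+i\theta.$$
Let $h$ be the chain with $a_i=a$ and, for $i<n$,
$$m_i=a\Big(1-\frac{\sin\phi_i}{\sin\phi_{i+1}}\Big)=a\theta\cot\phi_i+O(\theta^2).$$
Since $\sum_im_i^2=O(1/n)$, we may take $a^2=(1-o(1))M^2/2$. The mean of the slopes has norm $O(n^{-1/2})$, so the initial gap tends to zero.

Let $y=\sum_iy_ie_i$ with $y_i=a\theta/\sin\phi_i$. Then $m_iy_i=a(y_i-y_{i+1})$, so all pieces of $h$ agree at $-y$. Every $x\perp e_n$ satisfies $\Psi(x)\ge-\frac12\sum_{i<n}m_i^2$. For such $x$,
$$\begin{aligned}\Psi(x)-\Psi(-y)&\ge ay_n-\tfrac12y_n^2-\tfrac12\sum_{i<n}(y_i-m_i)^2\\&=a^2\theta\Big(1-\frac12\int_{\delta/4}^{\pi/2}\tan^2\frac\phi2\,d\phi+o(1)\Big)\ \ge\ \Big(\frac\pi4-o(1)\Big)a^2\theta.\end{aligned}$$
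The right-hand side equals $(1-o(1))\frac{1-\delta/(2\pi)}{1-\delta/2}\,\epsilon$, which exceeds $\epsilon$ by a fixed factor. The expected number of successes is at most $(1-\delta)\pi^2M^2/(16\epsilon)$. So $e_n$ stays unreleased with probability tending to one, and Lemma 6 gives a contradiction. ∎

## 4 Conclusion

When the accuracy is known, the two oracles of problem (1) do not compete. One restart-free method uses each of them, to leading order, as sparingly as if the other were free. When the accuracy is unknown, a relative excess $\delta$ in gradient calls costs a factor $\Theta(1/\delta)$ in subgradient calls.

We have not determined the constant in this trade-off, nor the best dependence on $\delta$ in the additive terms of Theorem 1. Exact constants for the smoothing oracle of [13] also remain open.
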